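# Minimax Slope Estimation in Principal Component Regression under High Dimensional Gaussian and Scale Mixture Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the slope $\alpha$ can be estimated in the principal component regression model $\boldsymbol Y=\alpha\mathbf X\boldsymbol u_1+\boldsymbol\epsilon$, with Gaussian errors and unknown covariance and noise level. First, take Gaussian predictors and a population $R^2$ bounded away from 0 and 1. For every spectrum, the local minimax squared relative error has order $\min\{1,1/n+r^2/n^3\}$, where $r=\mathrm{Tr}(\boldsymbol\Sigma^2)/\lambda_1^2$. When $n\ll r\ll n^{3/2}$ it equals $(2+o(1))r^2/(R^4n^3)$, although the usual two-step estimator then shrinks the slope to zero. Secondly, take predictors from any Gaussian scale mixture with a well conditioned scatter matrix, a slope of constant order and bounded noise variance. In dimension $d\ge4n$ we find the minimax rate as a function of the mixing law. Consistency requires $n\gg d^{2/3}$ for the Gaussian, but only $n\gg d^{1/2}$ for every other fixed law, including the $t$ and the Cauchy. For an $s$-sparse $\boldsymbol u_1$ we also find the Gaussian minimax rate outside the window $n/\log d\lesssim s<n$. It can jump by a power of $n$ across this window.

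## 1 Introduction

The simplest form of principal component regression rests on the model

$$\boldsymbol Y=\alpha\mathbf X\boldsymbol u_1+\boldsymbol\epsilon,\qquad \boldsymbol\epsilon\sim N_n(\mathbf 0,\sigma^2\mathbf I).\tag{1.1}$$

The rows $\boldsymbol x_i\in\mathbb R^d$ of $\mathbf X$ are i.i.d., centered and independent of $\boldsymbol\epsilon$. Their covariance or scatter matrix $\boldsymbol\Sigma$ has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ and leading eigenvector $\boldsymbol u_1$. We choose the sign of $\boldsymbol u_1$ so that $\alpha>0$. The slope $\alpha$ is then the length of the regression vector $\boldsymbol\beta=\alpha\boldsymbol u_1$.

Han and Liu (2013) studied the procedure that estimates $\boldsymbol u_1$ from $\mathbf X$ and then fits $\alpha$ by least squares. For Gaussian predictors they bounded the error in $\boldsymbol\beta$ by $\sqrt{r^*\log d/n}$, where $r^*=\mathrm{Tr}(\boldsymbol\Sigma)/\lambda_1$. For elliptical predictors and an $s$-sparse $\boldsymbol u_1$ they obtained $\sqrt{s\log d/n}$. Both bounds pass to $\alpha$. The limits of the first step are well understood (Vu and Lei, 2012). We ask how far the second step can be improved.

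Later analyses of principal component regression mainly concern prediction (Hucker and Wahl, 2022; Green and Romanov, 2024; Zhao, 2026). Koltchinskii et al. (2020) estimate linear functionals of $\boldsymbol u_1$ efficiently when $r^*=o(n)$. The closest work is on signal strength in the unrestricted linear model. Dicker (2014) proposed moment estimators. Kong and Valiant (2018) estimated the moments $\boldsymbol\beta^T\boldsymbol\Sigma^k\boldsymbol\beta$ without bias from $o(d)$ observations. Verzelen and Gassiat (2018) showed that with unknown $\boldsymbol\Sigma$ the explained variance cannot be estimated consistently once $d$ exceeds $n$ by a power. Our Gaussian estimator inserts statistics of the Kong–Valiant type into the one-component partial least squares formula (Helland, 1990), so its ingredients are known. Our main contributions are the lower bounds and the dependence on the law of the predictors.

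The results go in two directions. First, under the Gaussian model we prove a lower bound for each individual spectrum. It is attained with the exact constant throughout $n\ll r\ll n^{3/2}$, where the rate is slower than $n^{-1/2}$. We know of no earlier efficiency bound for this problem in that range.

Secondly, we treat the elliptical laws that are Gaussian scale mixtures. Han and Liu (2013) aimed to retain Gaussian rates beyond the Gaussian. We show that for the slope, without sparsity and with $d\ge4n$, the Gaussian is the hardest of these laws, and we quantify the gain from any departure from it. We then describe the effect of sparsity. All proofs are in the Appendix.

## 2 Classical Principal Component Regression

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the fixed numbers $c_0$ in this section and $K$ in the next. The loss is

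$$\ell(a,\alpha):=\min\{(a/\alpha-1)^2,\,1\}.$$

In this section $\boldsymbol x_i\sim N_d(\mathbf 0,\boldsymbol\Sigma)$, $n\ge3$, and $d$ is arbitrary. Put

$$r:=\mathrm{Tr}(\boldsymbol\Sigma^2)/\lambda_1^2\le r^*,\qquad R^2:=\alpha^2\lambda_1/(\alpha^2\lambda_1+\sigma^2).$$

Let $\widetilde\alpha$ be the least squares slope of $\boldsymbol Y$ on the first sample principal component. The following proposition shows that it is biased toward zero.

**Proposition 2.1.** *If $R^2\ge c_0>0$ and $n,r^*\to\infty$, then*

$$|\widetilde\alpha|/\alpha\le\{1+(1+o_P(1))\,r^*/n\}^{-1/2}+O_P(n^{-1/2}).$$

Thus $\widetilde\alpha$ loses the parametric rate when $r^*\gg\sqrt n$ and collapses when $r^*\gg n$.

To do better, note that $\boldsymbol\gamma:=\mathbb EY_i\boldsymbol x_i=\alpha\lambda_1\boldsymbol u_1$. With $m_0:=\|\boldsymbol\gamma\|^2$ and $m_1:=\boldsymbol\gamma^T\boldsymbol\Sigma\boldsymbol\gamma$, we have $\alpha=m_0^{3/2}/m_1$. This suggests the following estimator.

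(1) Let $\widehat m_0$ and $\widehat m_1$ be the averages, over distinct indices, of $Y_iY_j\,\boldsymbol x_i^T\boldsymbol x_j$ and $Y_iY_k(\boldsymbol x_i^T\boldsymbol x_j)(\boldsymbol x_j^T\boldsymbol x_k)$.

(2) Set $\widehat\alpha:=\widehat m_0^{3/2}/\widehat m_1$ if both are positive, and $\widehat\alpha:=0$ otherwise.

**Theorem 2.2.** *If $R^2\ge c_0$, then $\mathbb E\ell(\widehat\alpha,\alpha)\lesssim\min\{1,1/n+r^2/n^3\}$. If also $r/n\to\infty$ and $r/n^{3/2}\to0$, then*

$$\mathbb E\ell(\widehat\alpha,\alpha)\le(2+o(1))\frac{r^2}{R^4n^3}.$$

For the lower bound, fix any Gaussian model (1.1) and any $\delta\in(0,1]$. Let $\mathcal N_\delta$ consist of the Gaussian models (1.1) that share its values of $\lambda_2,\dots,\lambda_d$, $\mathrm{Var}(Y_i)$ and $\|\boldsymbol\gamma\|$, and whose top eigenvalue lies in $[\lambda_1,(1+\delta)\lambda_1]$. The eigenvectors are unrestricted.

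**Theorem 2.3.** *If $c_0\le R^2\le1-c_0$, then for every spectrum*

$$\inf_{\check\alpha}\sup_{\mathcal N_\delta}\mathbb E\ell(\check\alpha,\alpha)\gtrsim\delta^2\min\Big\{1,\frac1n+\frac{r^2}{n^3}\Big\},$$

*where the infimum is over all estimators. If also $r/n\to\infty$, $\delta\to0$ and $r/(\delta n^{3/2})\to0$, then*

$$\inf_{\check\alpha}\sup_{\mathcal N_\delta}\mathbb E\ell(\check\alpha,\alpha)=(2+o(1))\frac{r^2}{R^4n^3},\tag{2.1}$$

*and $\widehat\alpha$ attains this value.*

The two theorems have three consequences. First, the parametric rate is available exactly when $r=O(n)$, and consistency exactly when $r=o(n^{3/2})$.

Secondly, the difficulty is governed by $r$, which can be far smaller than $r^*$. If $\lambda_j=j^{-1/2}$, then $r^*\asymp\sqrt d$ and $r\asymp\log d$. The two-step slope collapses when $d\gg n^2$, whereas $\widehat\alpha$ is root-$n$ consistent up to $d=e^{O(n)}$ without sparsity.

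Thirdly, $\widehat\alpha$ has no tuning parameter, yet in the range (2.1) it matches any estimator that is told $\lambda_2,\dots,\lambda_d$, $\mathrm{Var}(Y_i)$ and $\|\boldsymbol\gamma\|$.

## 3 Principal Component Regression under Elliptical Scale Mixtures

### 3.1 Model

Let $\boldsymbol x_i=\xi_i\boldsymbol z_i$, where $\boldsymbol z_i\sim N_d(\mathbf 0,\boldsymbol\Sigma)$ and $\xi_i>0$ has law $F$. Unlike Han and Liu (2013), we require $\xi_i$ to be independent of $\boldsymbol z_i$. We fix the scale by taking 1 to be a median of $F$, and we assume no moments. The departure from normality is measured by

$$\nu:=\mathrm{Var}\{\xi^2/(1+\xi^2)\},$$

which vanishes only for the Gaussian. Fix $K\ge20$. Let $\mathcal M(F,s)$ be the set of models (1.1) with mixing law $F$ and

$$K^{-1}\le\lambda_d\le\lambda_1\le K,\quad\lambda_2\le\lambda_1/2,\quad K^{-1}\le\alpha\le K,\quad\sigma\le K,\quad\|\boldsymbol u_1\|_0\le s.$$

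The spectral assumptions correspond to the "hardest" condition of Han and Liu (2013). Write $\mathcal R(F,s):=\inf_{\check\alpha}\sup_{\mathcal M(F,s)}\mathbb E\ell(\check\alpha,\alpha)$.

### 3.2 Method

Multiply each pair $(\boldsymbol x,Y)$ by $\omega:=\min\{1,\sqrt d/\|\boldsymbol x\|\}$, and call the result $(\bar{\boldsymbol x},\bar Y)$. The law of $\bar{\boldsymbol x}$ is invariant under the reflection $\mathbf I-2\boldsymbol u_1\boldsymbol u_1^T$. Hence $\boldsymbol u_1$ is an eigenvector of $\bar{\boldsymbol\Sigma}:=\mathbb E\bar{\boldsymbol x}\bar{\boldsymbol x}^T$, with some eigenvalue $\bar\lambda$, and $\bar{\boldsymbol\gamma}:=\mathbb E\bar Y\bar{\boldsymbol x}=\alpha\bar\lambda\boldsymbol u_1$. For any $\boldsymbol w$ not orthogonal to $\boldsymbol u_1$,

$$\alpha=\|\bar{\boldsymbol\gamma}\|\,\frac{\langle\boldsymbol w,\bar{\boldsymbol\gamma}\rangle}{\langle\bar{\boldsymbol\Sigma}\boldsymbol w,\bar{\boldsymbol\gamma}\rangle}\qquad\text{and}\qquad\alpha=\frac{\mathbb E\bar Y^2-\sigma^2\,\mathbb E\omega^2}{\|\bar{\boldsymbol\gamma}\|}.\tag{3.1}$$

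Each identity gives an estimator.

(i) The *pilot estimator* computes $\boldsymbol w$ on one part of the sample and estimates the inner products in the first identity on the other parts.

(ii) The *radial estimator* uses the second identity. With $t:=\|\boldsymbol x\|^2/d$, it estimates $\sigma^2$ by the intercept in the regression of $Y^2/(1+t)$ on $t/(1+t)$. This is a form of identification through heteroskedasticity (Rigobon, 2003).

### 3.3 Theoretical Property

We assume that $n$ exceeds a constant depending on $K$. The first theorem treats the case without sparsity.

**Theorem 3.1.** *If $d\ge4n$, then uniformly over all $F$,*

$$\mathcal R(F,d)\asymp\min\Big\{1,\ \frac d{n^2}+\frac1{n\nu+n^3/d^2}\Big\}.$$

The Gaussian rate $\min\{1,d^2/n^3\}$ persists while $\nu\lesssim n^2/d^2$. Any fixed non-Gaussian $F$ gives $\min\{1,d/n^2\}$, up to a constant depending on $F$. At $d=n^{3/2}$, for example, no estimator is consistent under Gaussian predictors, while $t$ predictors allow risk of order $n^{-1/2}$. The gain needs only a varying radius and occurs for bounded $\xi$ too.

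**Theorem 3.2.** *Let the predictors be Gaussian and $2\le s\le d$. For a small enough $c_1=c_1(K)>0$,*

$$\mathcal R(F,s)\asymp\begin{cases}\dfrac1n+\dfrac{s^2}{n^2}\log^2\Big(1+\dfrac{\sqrt d}s\Big),& s\log d\le c_1n,\\[2mm] \min\{1,d^2/n^3\},& s\ge n.\end{cases}$$

*The upper bounds hold for every $F$.*

The first line is the quadratic functional rate of the sparse sequence model (Collier et al., 2017). For very small $s$ it agrees with the rate for $\|\boldsymbol\beta\|^2$ in sparse linear regression (Guo et al., 2019). The new feature is that the two lines do not join. At $d=n^{3/2}$ the risk has order $n^{-1/2}$ for all $s$ from $n^{3/4}$ to $c_1n/\log d$, and it has constant order at $s=n$.

## 4 Discussion

Three questions remain open. We do not know the rate for $c_1n/\log d<s<n$. The sparse lower bounds and the exact constant are proved for Gaussian predictors only. Finally, (2.1) does not cover $r\asymp n$, where we have the rate but not the constant.

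## Appendix: Proofs

We use two standard facts.

*Plug-in bound.* Suppose $\alpha=f(\theta)\asymp1$ and $f$ is $C$-Lipschitz within distance $c$ of $\theta$. Chebyshev's inequality gives $\mathbb E\ell(f(\widehat\theta),\alpha)\lesssim\mathbb E\|\widehat\theta-\theta\|^2$.

*Le Cam's bound.* Suppose two priors each put mass at least $0.99$ on a subset of the class, and the slopes in the two subsets differ by at least $\Delta$. If the induced laws of the data are within total variation (TV) distance $1/2$, the minimax risk is $\gtrsim\Delta^2$.

In A.1–A.3 we rescale so that $\lambda_1=\mathrm{Var}(Y_i)=1$, which makes $\alpha=R$. Put $\boldsymbol\Lambda:=\mathrm{diag}(\lambda_2,\dots,\lambda_d)$ and $\boldsymbol a:=\mathbf X\boldsymbol u_1$. Then

$$\mathbf G:=\mathbf X\mathbf X^T=\boldsymbol a\boldsymbol a^T+\mathbf W\boldsymbol\Lambda\mathbf W^T,\tag{A.1}$$

where $\mathbf W$ is an $n\times(d-1)$ standard Gaussian matrix independent of $(\boldsymbol a,\boldsymbol Y)$.

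### A.1 Proof of Proposition 2.1

Let $g:=\|\mathbf G\|$ and let $\widehat{\boldsymbol u}$ be the leading sample eigenvector. Given $\mathbf X$, we have $\widetilde\alpha\sim N(\alpha\langle\widehat{\boldsymbol u},\boldsymbol u_1\rangle,\sigma^2/g)$. Since $\widehat{\boldsymbol u}=\mathbf X^T\boldsymbol v/\sqrt g$ for a unit vector $\boldsymbol v$, we get $\langle\widehat{\boldsymbol u},\boldsymbol u_1\rangle^2\le\|\boldsymbol a\|^2/g$.

Evaluating (A.1) at $\boldsymbol a/\|\boldsymbol a\|$ gives $g\ge\|\boldsymbol a\|^2+\sum_{j\ge2}\lambda_j\chi_j$, with independent $\chi^2_1$ variables $\chi_j$. The sum is $(1+o_P(1))r^*$, and $\|\boldsymbol a\|^2=(1+o_P(1))n$. ∎

### A.2 Proof of Theorem 2.2

Let $\boldsymbol p_i:=Y_i\boldsymbol x_i-\boldsymbol\gamma$ and $\mathbf D_i:=\boldsymbol x_i\boldsymbol x_i^T-\boldsymbol\Sigma$. Isserlis' formula gives $\boldsymbol\Gamma:=\mathrm{Cov}(\boldsymbol p_i)=\boldsymbol\Sigma+\boldsymbol\gamma\boldsymbol\gamma^T$ and, for fixed $\boldsymbol p,\boldsymbol q$,

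$$\mathbb E(\boldsymbol p^T\mathbf D_i\boldsymbol q)^2=(\boldsymbol p^T\boldsymbol\Sigma\boldsymbol p)(\boldsymbol q^T\boldsymbol\Sigma\boldsymbol q)+(\boldsymbol p^T\boldsymbol\Sigma\boldsymbol q)^2.$$

Expand the kernel $(\boldsymbol\gamma+\boldsymbol p_i)^T(\boldsymbol\Sigma+\mathbf D_j)(\boldsymbol\gamma+\boldsymbol p_k)$ of $\widehat m_1$. Terms with different numbers of random factors are orthogonal. Those with one random factor contribute $O(1/n)$ to the variance. Those with two have second moment $O(r)$ and contribute $O(r/n^2)$.

For $h_{ijk}:=\boldsymbol p_i^T\mathbf D_j\boldsymbol p_k=h_{kji}$ we have

$$\mathbb Eh_{123}^2=(\mathrm{Tr}\,\boldsymbol\Gamma\boldsymbol\Sigma)^2+\mathrm{Tr}\{(\boldsymbol\Gamma\boldsymbol\Sigma)^2\}=r^2+O(r).$$

The tensor $J_{abc}:=\mathbb Ep_{1a}D_{1,bc}=\gamma_b\Sigma_{ac}+\gamma_c\Sigma_{ab}$ has $\|J\|_F^2\le4r$. Therefore

$$|\mathbb Eh_{123}h_{213}|=\Big|\sum J_{ace}J_{eab}\Gamma_{bc}\Big|\le\|\boldsymbol\Gamma\|\,\|J\|_F^2\le8r.$$

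The average of the $h_{ijk}$ has variance $(2\mathbb Eh_{123}^2+4\mathbb Eh_{123}h_{213})/\{n(n-1)(n-2)\}$. It follows that

$$\mathrm{Var}(\widehat m_1)=\frac{2r^2}{n(n-1)(n-2)}+O\Big(\frac1n+\frac r{n^2}\Big).$$

The same expansion gives $\mathrm{Var}(\widehat m_0)=O(1/n+r/n^2)$. Since $m_0=m_1=R^2$, the plug-in bound proves the first claim.

For the second, let $\Delta_j:=\widehat m_j/m_j-1$. Then $\ell^{1/2}\le|\Delta_1|+C|\Delta_0|+C\Delta_1^2$. This follows from Taylor's formula if both $|\Delta_j|\le1/2$, and is trivial otherwise. In the stated range $\mathbb E\Delta_1^2=(2+o(1))r^2/(R^4n^3)\to0$ and $\mathbb E\Delta_0^2=o(\mathbb E\Delta_1^2)$. As $\Delta_1$ is a Gaussian polynomial of degree six, hypercontractivity gives $\mathbb E\Delta_1^4\lesssim(\mathbb E\Delta_1^2)^2$. Taking $L^2$ norms completes the proof. ∎

### A.3 Proof of Theorem 2.3

For $v\in[1-R^2,1-R^2+\delta]$, take top eigenvalue $R^2+v$, slope $\alpha(v)=R/(R^2+v)$ and noise variance $v/(R^2+v)$. Draw the eigenvectors from Haar measure. All these models lie in $\mathcal N_\delta$. In (A.1) we now have $\boldsymbol Y\sim N_n(\mathbf 0,\mathbf I)$ and

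$$\boldsymbol a=\boldsymbol\mu+\boldsymbol\zeta,\qquad\boldsymbol\mu:=R\boldsymbol Y,\qquad\boldsymbol\zeta\sim N_n(\mathbf 0,v\mathbf I)\text{ independent of }\boldsymbol Y.$$

By rotation invariance, the law of $\mathbf X$ given $(\boldsymbol Y,\mathbf G)$ does not depend on $v$. If $\boldsymbol\zeta$ were observed, the score would be $(\|\boldsymbol\zeta\|^2-nv)/(2v^2)$. With the seminorm $[f]:=\{\mathbb E\,\mathrm{Var}(f\mid\boldsymbol Y)\}^{1/2}$, the Fisher information $I(v)$ of the data therefore satisfies

$$\sqrt{I(v)}=\frac1{2v^2}\big[\mathbb E(\|\boldsymbol\zeta\|^2\mid\boldsymbol Y,\mathbf G)\big].\tag{A.2}$$

In particular $I(v)\lesssim n$. The main step is a finer bound.

**Lemma A.1.** *Let $T:=\mathrm{Tr}(\boldsymbol\Lambda^2)=r-1\ge n$ and $\eta:=\sqrt{n/T}$. Then*

$$\sqrt{I(v)}\le\frac{R^2n^{3/2}}{\sqrt2\,T}+C(\sqrt n\,\eta^3+1).$$

*Proof.* We subtract from the score the divergences of vector fields that leave $\mathbf G$ unchanged. This is in the spirit of the variational formula of Artstein et al. (2004) for the information of a marginal.

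*Step 1: an identity.* Put

$$\mathbf B_p:=\mathbf W\boldsymbol\Lambda^p\mathbf W^T/T,\qquad\tau_p:=\mathrm{Tr}(\boldsymbol\Lambda^p)/T,\qquad\mathbf A_p:=\mathbf B_p-\tau_p\mathbf I.$$

Note that $\tau_2=1$ and $\tau_3\le1$. Fix $\boldsymbol Y$. For a polynomial map $\boldsymbol b(\boldsymbol\zeta,\mathbf W)\in\mathbb R^n$, consider the field

$$\dot{\boldsymbol\zeta}=\mathbf B_2\boldsymbol b,\qquad\dot{\mathbf W}=-\boldsymbol a\boldsymbol b^T\mathbf W\boldsymbol\Lambda/T.$$

Along it, the two terms of (A.1) change by $\pm(\mathbf B_2\boldsymbol b\boldsymbol a^T+\boldsymbol a\boldsymbol b^T\mathbf B_2)$, so $\dot{\mathbf G}=\mathbf 0$. Integrating by parts against smooth compactly supported functions of $\mathbf G$ shows that

$$\langle\boldsymbol\zeta,\dot{\boldsymbol\zeta}\rangle/v-\mathrm{div}\,\dot{\boldsymbol\zeta}+\langle\mathbf W,\dot{\mathbf W}\rangle-\mathrm{div}\,\dot{\mathbf W}$$

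has mean zero given $(\boldsymbol Y,\mathbf G)$.

Let $\partial_k$ be the derivative in $\mathbf W$ in the direction $\boldsymbol a\boldsymbol e_k^T\mathbf W\boldsymbol\Lambda$, and set $\mathcal D\boldsymbol b:=T^{-1}\sum_k\partial_kb_k$. Then $\langle\mathbf W,\dot{\mathbf W}\rangle=-\boldsymbol a^T\mathbf B_1\boldsymbol b$ and $\mathrm{div}\,\dot{\mathbf W}=-\tau_1\boldsymbol a^T\boldsymbol b-\mathcal D\boldsymbol b$. With $\boldsymbol b_1:=v\mathbf A_1\boldsymbol a-\mathbf A_2\boldsymbol\zeta$, we obtain

$$\mathbb E\big\{\boldsymbol\zeta^T\boldsymbol b-\boldsymbol b_1^T\boldsymbol b+v\mathcal D\boldsymbol b-v\,\mathrm{Tr}(\mathbf B_2\,\partial_{\boldsymbol\zeta}\boldsymbol b)\ \big|\ \boldsymbol Y,\mathbf G\big\}=0.\tag{A.3}$$

We have $\partial_k\mathbf A_p=\boldsymbol a\boldsymbol e_k^T\mathbf B_{p+1}+\mathbf B_{p+1}\boldsymbol e_k\boldsymbol a^T$. So if $\boldsymbol b=\mathbf P\mathbf A_p\boldsymbol q$, differentiating the factor $\mathbf A_p$ contributes to $\mathcal D\boldsymbol b$ the amount

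$$T^{-1}\{(\mathbf P\boldsymbol a)^T\mathbf B_{p+1}\boldsymbol q+\mathrm{Tr}(\mathbf P\mathbf B_{p+1})\,\boldsymbol a^T\boldsymbol q\}.\tag{A.4}$$

*Step 2: sizes of the terms.* In every fixed $L^q$, and for $p\le3$, we have $\|\mathbf A_p\|\lesssim(\sqrt{nT}+n)/T\lesssim\eta$ and $\|\mathbf W\boldsymbol\Lambda^p\|\lesssim\sqrt T$. Both follow from Bernstein's inequality on a $1/4$-net of the unit sphere of $\mathbb R^n$. Likewise $\|\boldsymbol\mu\|,\|\boldsymbol\zeta\|\lesssim\sqrt n$. The derivative of $\mathbf A_p$ in any unit direction has Frobenius norm at most $2\|\mathbf W\boldsymbol\Lambda^p\|/T\lesssim\eta/\sqrt n$.

Let $\mathbf M$ and $\mathbf M'$ be products of $k$ and $k'$ of the matrices $\mathbf A_p$, with $k,k'$ bounded. Let $\boldsymbol f,\boldsymbol f'\in\{\boldsymbol\mu,\boldsymbol\zeta\}$. Then $\boldsymbol f^T\mathbf M\boldsymbol f'$ has size $O(n\eta^k)$ and gradient $O(\sqrt n\eta^k)$ in $(\boldsymbol\zeta,\mathbf W)$. Also $\mathrm{Tr}\,\mathbf M$ has size $O(n\eta^k)$ and gradient $O(\eta^k)$. The Gaussian Poincaré inequality gives

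$$[\boldsymbol f^T\mathbf M\boldsymbol f']\lesssim\sqrt n\,\eta^k,\qquad[\mathrm{Tr}\,\mathbf M]\lesssim1,\qquad[\mathrm{Tr}(\mathbf M')\,\boldsymbol f^T\mathbf M\boldsymbol f']\lesssim n^{3/2}\eta^{k+k'}.\tag{A.5}$$

Combining this with (A.4),

$$[\mathcal D(\mathbf M\boldsymbol f)]\lesssim\sqrt n\,\eta^{k+1}.\tag{A.6}$$

Call $f$ *negligible* if $[f]\lesssim\sqrt n\eta^3+1$. Write $f\equiv f'$ if $f-f'$ is a negligible variable plus one with mean zero given $(\boldsymbol Y,\mathbf G)$. For each $\boldsymbol b$ used below, the trace in (A.3) is negligible by (A.5). Hence

$$\boldsymbol\zeta^T\boldsymbol b\equiv\boldsymbol b_1^T\boldsymbol b-v\mathcal D\boldsymbol b.\tag{A.7}$$

*Step 3: three uses of (A.7).* Taking $\boldsymbol b=\boldsymbol\zeta$ and then $\boldsymbol b=\boldsymbol b_1$ gives

$$\|\boldsymbol\zeta\|^2\equiv\boldsymbol\zeta^T\boldsymbol b_1\equiv\|\boldsymbol b_1\|^2-v\mathcal D\boldsymbol b_1.$$

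By (A.4) and (A.5),

$$\mathcal D\boldsymbol b_1=\frac vT\{\boldsymbol a^T\mathbf B_2\boldsymbol a+\mathrm{Tr}(\mathbf B_2)\|\boldsymbol a\|^2\}-\frac1T\{\boldsymbol a^T\mathbf B_3\boldsymbol\zeta+\mathrm{Tr}(\mathbf B_3)\boldsymbol a^T\boldsymbol\zeta\}\equiv\eta^2(v\|\boldsymbol a\|^2-\tau_3\boldsymbol a^T\boldsymbol\zeta).$$

Write $\boldsymbol b_1=v\mathbf A_1\boldsymbol\mu+\mathbf H\boldsymbol\zeta$ with $\mathbf H:=v\mathbf A_1-\mathbf A_2$. Since $[\|\boldsymbol\mu\|^2]=0$, we get $\|\boldsymbol\zeta\|^2\equiv v^2\|\mathbf A_1\boldsymbol\mu\|^2+\boldsymbol\zeta^T\boldsymbol b_2$, where

$$\boldsymbol b_2:=2v\mathbf H\mathbf A_1\boldsymbol\mu+\mathbf H^2\boldsymbol\zeta-v\eta^2\{v(2\boldsymbol\mu+\boldsymbol\zeta)-\tau_3\boldsymbol a\}.$$

Each term of $\boldsymbol b_2$ carries two matrices $\mathbf A_p$ or the factor $\eta^2$. So $\boldsymbol b_1^T\boldsymbol b_2$ and $\mathcal D\boldsymbol b_2$ are negligible by (A.5) and (A.6). A third use of (A.7) yields

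$$\|\boldsymbol\zeta\|^2\equiv v^2\|\mathbf A_1\boldsymbol\mu\|^2.$$

*Step 4: the remaining term.* Conditioning on $(\boldsymbol Y,\mathbf G)$ contracts $[\cdot]$. By (A.2),

$$\sqrt{I(v)}\le\tfrac12[\|\mathbf A_1\boldsymbol\mu\|^2]+C(\sqrt n\eta^3+1).$$

Given $\boldsymbol Y$, the variable $\|\mathbf A_1\boldsymbol\mu\|^2$ has the law of $\|\boldsymbol\mu\|^2\|\mathbf A_1\boldsymbol e_1\|^2$. Moreover,

$$T^2\|\mathbf A_1\boldsymbol e_1\|^2=\Big\{\sum_j\Lambda_{jj}(W_{1j}^2-1)\Big\}^2+\Big(\sum_j\Lambda_{jj}^2W_{1j}^2\Big)\chi^2_{n-1},$$

where the chi-square variable is independent of the first row of $\mathbf W$. The first term has standard deviation $O(T)$. The second has variance at most $2n(T^2+2T)+2n^2T$. Since $\mathbb E\|\boldsymbol\mu\|^4=R^4n(n+2)$,

$$[\|\mathbf A_1\boldsymbol\mu\|^2]\le\sqrt2R^2n^{3/2}T^{-1}\{1+O(\eta+n^{-1/2})\}.$$

As $n^{3/2}/T=\sqrt n\eta^2$, the lemma follows. ∎

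Projecting an estimator onto $[R/(1+\delta),R]$ does not increase the loss and makes the truncation in $\ell$ inactive. Put a squared cosine prior $\pi$ on the interval for $v$, so that $\int\pi'^2/\pi=C/\delta^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by

$$\frac{(\int\alpha'\pi)^2}{\int I\pi+\int\pi'^2/\pi}.$$

Here $|\alpha'|\ge R/(1+\delta)^2$ and $\alpha\le R$. The minimax risk is therefore at least

$$(1+\delta)^{-4}\big/\{\sup_vI(v)+C\delta^{-2}\}.$$

Lemma A.1 and $I\lesssim n$ give $I\lesssim\min\{n,n^3/r^2\}+1$, which proves the first claim. Under the additional assumptions $\eta\to0$ and $\delta n^{3/2}/T\to\infty$. The denominator is then at most $(1+o(1))R^4n^3/(2r^2)$. The matching upper bound follows from Theorem 2.2, because $r$ and $R^2$ vary by factors $1+O(\delta)$ over $\mathcal N_\delta$. ∎

### A.4 Upper bounds in Theorems 3.1 and 3.2

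Write $\boldsymbol z=\boldsymbol\Sigma^{1/2}\boldsymbol g$. For a unit vector $\boldsymbol w$,

$$|\langle\bar{\boldsymbol x},\boldsymbol w\rangle|\le\sqrt d\,|\langle\boldsymbol z,\boldsymbol w\rangle|/\|\boldsymbol z\|\le\sqrt{Kd}\,|\langle\boldsymbol g/\|\boldsymbol g\|,\boldsymbol\Sigma^{1/2}\boldsymbol w\rangle|.\tag{A.8}$$

So $\bar{\boldsymbol x}$ and $\bar Y$ are sub-Gaussian, uniformly in $F$. Since $\mathbb P(\xi\ge1)\ge1/2$,

$$\bar\lambda\ge\tfrac12\mathbb E\big(\min\{1,d/\|\boldsymbol z\|^2\}\langle\boldsymbol u_1,\boldsymbol z\rangle^2\big)\gtrsim1.$$

We split the sample into a fixed number of equal parts whenever independence is needed.

*Inner products.* Let $\boldsymbol p,\boldsymbol q$ be the means of two random vectors whose unit projections have bounded sub-exponential norm. For independent sample means $\widehat{\boldsymbol p},\widehat{\boldsymbol q}$ and a fixed set $S$, the sum $\sum_{j\in S}\widehat p_j\widehat q_j$ has variance $\lesssim1/n+|S|/n^2$. Taking all coordinates estimates $\langle\boldsymbol p,\boldsymbol q\rangle$ with mean squared error $\varepsilon^2\lesssim1/n+d/n^2$.

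Now suppose $\boldsymbol q$ is $s$-sparse, $s<\sqrt d$ and $s\log d\le c_1n$. Let $\tau^2:=C_1\log(1+d/s^2)/n$, with $C_1$ large and then $c_1$ so small that $\tau\le1$. From further sample means $\widetilde{\boldsymbol p},\widetilde{\boldsymbol q}$, form

$$S:=\{j:\max(|\widetilde p_j|,|\widetilde q_j|)>\tau\}.$$

At most $C/\tau^2\lesssim n$ coordinates of $\boldsymbol p$ or $\boldsymbol q$ exceed $\tau/2$ in absolute value. By Bernstein's inequality, each other coordinate is selected with probability at most $4s^2/d$. Thus $\mathbb E|S|\lesssim n+s^2$. The omitted part of $\langle\boldsymbol p,\boldsymbol q\rangle$ is at most

$$\sum_{j:q_j\ne0}(\tau+|\widetilde p_j-p_j|)(\tau+|\widetilde q_j-q_j|),$$

which has $L^2$ norm $\lesssim s\tau^2$. Using all coordinates when $s\ge\sqrt d$, we conclude that whenever $s\log d\le c_1n$,

$$\varepsilon^2\lesssim1/n+(s/n)^2\log^2(1+\sqrt d/s).\tag{A.9}$$

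*The pilot estimator.* Take $\boldsymbol q=\bar{\boldsymbol\gamma}$, and $\boldsymbol p=\bar{\boldsymbol\gamma}$ or $\bar{\boldsymbol\Sigma}\boldsymbol w$. Estimate $\langle\boldsymbol w,\bar{\boldsymbol\gamma}\rangle$ by a sample mean. In the first identity of (3.1), divide numerator and denominator by $\langle\boldsymbol w,\boldsymbol u_1\rangle$. The plug-in bound then gives risk $\lesssim\varepsilon^2/\langle\boldsymbol w,\boldsymbol u_1\rangle^2$, conditionally on a unit pilot $\boldsymbol w$.

Let $\widehat{\boldsymbol\gamma}$ be an independent sample mean for $\bar{\boldsymbol\gamma}$, and first take $\boldsymbol w\propto\widehat{\boldsymbol\gamma}$. Outside an event of probability $O(1/n)$ we have $\langle\boldsymbol w,\boldsymbol u_1\rangle^{-2}\lesssim\|\widehat{\boldsymbol\gamma}\|^2$. Since $\mathbb E\|\widehat{\boldsymbol\gamma}\|^2\lesssim1+d/n$, for all $s$ and $F$,

$$\mathcal R(F,s)\lesssim(1+d/n)^2/n.\tag{A.10}$$

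This covers Theorem 3.2 when $s\ge n$ or $d<n$.

If $d\ge n$ and $s\log d\le c_1n$, keep only the $s$ largest entries of $\widehat{\boldsymbol\gamma}$ in absolute value. The result is within $2\sqrt{2s}\|\widehat{\boldsymbol\gamma}-\bar{\boldsymbol\gamma}\|_\infty$ of $\bar{\boldsymbol\gamma}$. Its direction $\boldsymbol w$ therefore satisfies $\langle\boldsymbol w,\boldsymbol u_1\rangle\ge1/2$, except with probability at most $2de^{-cn/s}\le2/n$. Now (A.9) gives the remaining upper bound of Theorem 3.2.

*The radial estimator.* Let $d\ge4n$. By (A.10) we may assume $\nu\ge1/n$. Define

$$q:=\frac t{1+t},\quad V:=\frac{Y^2}{1+t},\quad D:=\frac{d\langle\boldsymbol u_1,\boldsymbol z\rangle^2}{\|\boldsymbol z\|^2},\quad\Delta:=\frac{\|\boldsymbol z\|^2}{\mathrm{Tr}\,\boldsymbol\Sigma}-1,\quad t_0:=\frac{\xi^2\,\mathrm{Tr}\,\boldsymbol\Sigma}d.$$

Then $t=t_0(1+\Delta)$, $\mathbb E\Delta=0$ and $\mathbb E|\Delta|^k\lesssim d^{-k/2}$. By (A.8), $D$ has bounded moments. With $b:=\alpha^2\mathbb ED-\sigma^2$,

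$$\mathbb E(V\mid\xi,\boldsymbol z)=\sigma^2+bq+\alpha^2(D-\mathbb ED)q.$$

For $f(t)=q$ or $q^2$, we have $f(t)=f(t_0)+t_0f'(t_0)\Delta+O(\Delta^2)$, with $t_0f'(t_0)$ bounded. Also

$$\mathbb ED\Delta=(d/\mathrm{Tr}\,\boldsymbol\Sigma)\,\mathbb E\langle\boldsymbol u_1,\boldsymbol z\rangle^2\Delta-\mathbb ED\Delta^2=O(1/d).$$

As $t_0$ is independent of $\boldsymbol z$, it follows that $\mathrm{Cov}(D,f(t))=O(1/d)$. Hence

$$\mathbb EV=\sigma^2+b\,\mathbb Eq+O(1/d),\qquad\mathrm{Cov}(V,q)=b\,\mathrm{Var}(q)+O(1/d).$$

Let $q_0:=t_0/(1+t_0)$, so that $|q-q_0|\le|\Delta|$. The variable $q_0$ is a bi-Lipschitz function of $\xi^2/(1+\xi^2)$. So is $q$, conditionally on any $\boldsymbol z$ with $|\Delta|\le1/2$. Since $1/d\le\nu$, we get $\mathrm{Var}(q)\asymp\nu$.

Next, $V\le2\alpha^2D+2\epsilon^2$, and this bound is independent of $\xi$. Thus the kernels $(V_1-V_2)(q_1-q_2)$ and $(q_1-q_2)^2$ of the sample covariance and variance have second moments $\lesssim\nu$. These two statistics, divided by $\nu$, estimate $b\,\mathrm{Var}(q)/\nu$ and $\mathrm{Var}(q)/\nu\asymp1$. Their mean squared errors are

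$$\lesssim1/(n\nu)+1/(d\nu)^2\lesssim1/(n\nu).$$

The quantities $\sigma^2+b\,\mathbb Eq$, $\mathbb Eq$, $\mathbb E\bar Y^2$, $\mathbb E\omega^2$ and $\|\bar{\boldsymbol\gamma}\|^2$ are estimated with mean squared error $\lesssim d/n^2$. The plug-in bound gives risk $\lesssim d/n^2+1/(n\nu)$. The smaller of this and (A.10) is the upper bound of Theorem 3.1. ∎

### A.5 Lower bound in Theorem 3.1

Let $L_{\boldsymbol b}$ be the likelihood ratio of $k\le n$ draws from $N(\mathbf 0,\mathbf I+h\boldsymbol b\boldsymbol b^T)$ against $N(\mathbf 0,\mathbf I)$. If $h\|\boldsymbol b\|^2,h\|\boldsymbol b'\|^2\le1/2$, a Gaussian integral gives

$$\mathbb E_0L_{\boldsymbol b}L_{\boldsymbol b'}=(1-h^2\langle\boldsymbol b,\boldsymbol b'\rangle^2)^{-k/2}\le\exp(nh^2\langle\boldsymbol b,\boldsymbol b'\rangle^2).\tag{A.11}$$

For $\boldsymbol a\in\mathbb R^n$, let $Q_{\boldsymbol a}$ be the law of $\boldsymbol a\boldsymbol u^T+\mathbf W(\mathbf I-\boldsymbol u\boldsymbol u^T)$. Here $\boldsymbol u$ is uniform on the sphere and $\mathbf W$ is now $n\times d$ standard Gaussian.

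**Lemma A.2.** *Let $d\ge4n$.*

*(a) $\mathrm{TV}(Q_{\boldsymbol a},Q_{\boldsymbol a'})\lesssim(\|\boldsymbol a\|+\|\boldsymbol a'\|)\|\boldsymbol a-\boldsymbol a'\|/\sqrt d$.*

*(b) Let $\mathbf P$ be a coordinate projection and $0\le h\le1/2$. Let $Q^h$ be the mixture of $Q_{\boldsymbol a}$ over $\boldsymbol a\sim N(\boldsymbol m,(1+h)\mathbf P)$. Then $\mathrm{TV}(Q^0,Q^h)\lesssim h(1+\sqrt n\|\boldsymbol m\|^2/d)$.*

*Proof.* (a) The Gram matrix $\boldsymbol a\boldsymbol a^T+\mathbf N$ is sufficient, where $\mathbf N$ is Wishart with $d-1$ degrees of freedom. The density of $\mathbf N$ is proportional to $\det(\mathbf N)^ke^{-\mathrm{Tr}\,\mathbf N/2}$ with $k=(d-n-2)/2$. Extended by zero, it is twice continuously differentiable. Its Fisher information for a shift in the symmetric direction $\mathbf H$ is

$$k\,\mathbb E\,\mathrm{Tr}(\mathbf N^{-1}\mathbf H\mathbf N^{-1}\mathbf H)\lesssim\|\mathbf H\|_F^2/d.$$

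Here we used the standard bound $\mathbb E\|\mathbf N^{-1}\|^2\lesssim d^{-2}$, valid for $d\ge4n$ and $n\ge3$ (see Halko et al., 2011, Proposition 10.4). Thus $\mathrm{TV}(\mathbf N,\mathbf N+\mathbf H)\lesssim\|\mathbf H\|_F/\sqrt d$. Take $\mathbf H=\boldsymbol a\boldsymbol a^T-\boldsymbol a'\boldsymbol a'^T$.

(b) Assume $\mathbf P\neq\mathbf 0$. Rotate the rows in its range so that at most one of their $a_i$ has nonzero mean. Reducing the variance of that coordinate from $1+h$ to 1 costs $O(h)$ in total variation.

Let $\mathbf A$ consist of that row and the rows outside the range of $\mathbf P$, and reveal $\boldsymbol a_*:=\mathbf A\boldsymbol u$. The triple $(\boldsymbol u,\mathbf A,\boldsymbol a_*)$ now has the same law under both hypotheses. The other rows are $N(\mathbf 0,\mathbf I)$ under one and $N(\mathbf 0,\mathbf I+h\boldsymbol u\boldsymbol u^T)$ under the other.

Given $(\mathbf A,\boldsymbol a_*)$, the projection of $\boldsymbol u$ onto the row space of $\mathbf A$ is known. Its squared length is

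$$\rho=\boldsymbol a_*^T(\mathbf A\mathbf A^T)^{-1}\boldsymbol a_*\le\|\boldsymbol a_*\|^2\|\mathbf N^{-1}\|,$$

so $\mathbb E\rho\lesssim(\|\boldsymbol m\|^2+1)/d$. By invariance, the rest of $\boldsymbol u$ has a uniform direction in a space of dimension at least $d-n$. For two independent posterior draws, (A.11) bounds the conditional $\chi^2$ divergence by

$$e^{2nh^2\rho^2}\{1-4nh^2/(d-n)\}^{-1/2}-1.$$

The conditional total variation is therefore $\lesssim h(1+\sqrt n\rho)$. Taking expectations proves (b). ∎

Take $\boldsymbol\Sigma=\mathbf I+(\lambda-1)\boldsymbol u\boldsymbol u^T$ with $\boldsymbol u$ uniform, and reveal the $\xi_i$. Put $a_i:=\langle\boldsymbol u,\boldsymbol z_i\rangle$. Given $(\boldsymbol\xi,\boldsymbol Y,\boldsymbol a)$, the matrix of the $\boldsymbol z_i$ has law $Q_{\boldsymbol a}$. We perturb $(\lambda,\alpha,\sigma^2)=(8,1/4,1/2)$ in two ways, with $h\le1/2$. Each stays in the class and changes $\alpha$ by an amount of order $h$.

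*First perturbation.* Multiply $\lambda$ by $1+h$ and divide $\alpha$ by $\sqrt{1+h}$. Under the obvious coupling, $(\boldsymbol\xi,\boldsymbol Y)$ is unchanged and $\boldsymbol a$ is multiplied by $\sqrt{1+h}$. By Lemma A.2(a), the total variation is $\lesssim hn/\sqrt d$. Hence $\mathcal R(F,d)\gtrsim\min\{1,d/n^2\}$.

*Second perturbation.* Take $\lambda=8+h$, $\alpha=2/\lambda$ and $\sigma^2=1-4/\lambda$. Given $\xi_i$, the variance of $Y_i$ is $S_i(h):=1+4(\xi_i^2-1)/(8+h)$. Given $(\xi_i,Y_i)$, the variable $a_i$ is normal with mean and variance

$$\mu_i(h)=2\xi_iY_i/S_i(h),\qquad v_i(h)=(4+h)/S_i(h).$$

Let $e_i:=|\xi_i^2-1|/(\xi_i^2+1)$. A median is within one standard deviation of the mean, so $\mathbb Ee_i^2\le8\nu$. Since $S_i(h)/S_i(0)=1+O(he_i)$, Pinsker's inequality puts the two laws of $(\boldsymbol\xi,\boldsymbol Y)$ within $O(h\sqrt{n\nu})$. It remains to compare the conditional laws, with $(\boldsymbol\xi,\boldsymbol Y)$ drawn under $h=0$.

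Let $\mathbf P$ project onto $\{i:\xi_i^2\le2\}$. On that set $v_i(0)\ge1$ and $1/S_i(0)=1+O(e_i)$. Off it, $e_i\ge1/3$. For every $i$, therefore,

$$|\mu_i(h)-\mu_i(0)|\lesssim he_i|\mu_i(0)|,\qquad\big|\sqrt{v_i(h)}-\sqrt{v_i(0)+hP_{ii}}\big|\lesssim he_i.$$

Also $\mathbb E(\mu_i(0)^2\mid\xi_i)\le8$. So the perturbed $\boldsymbol a$ can be coupled with a vector $\boldsymbol a'$ of independent $N(\mu_i(0),v_i(0)+hP_{ii})$ entries, with $\mathbb E\|\boldsymbol a-\boldsymbol a'\|^2\lesssim h^2n\nu$. By Lemma A.2(a), replacing $\boldsymbol a$ by $\boldsymbol a'$ costs $O(h\sqrt{n\nu})$.

Finally, draw $m_i\sim N(\mu_i(0),v_i(0)-P_{ii})$, so that $\mathbb E\|\boldsymbol m\|^2\le8n$. The unperturbed law and the law induced by $\boldsymbol a'$ are the averages of $Q^0$ and $Q^h$ over $\boldsymbol m$. By Lemma A.2(b), the overall total variation is

$$\lesssim h\,(1+\sqrt{n\nu}+n^{3/2}/d).$$

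Le Cam's bound gives $\mathcal R(F,d)\gtrsim1/(1+n\nu+n^3/d^2)$. Together with the first perturbation, this proves the theorem. ∎

### A.6 Lower bounds in Theorem 3.2

Let $Y_i$, $g_i$ and $\boldsymbol w_i$ be independent standard Gaussians, and set

$$\boldsymbol x_i=(Y_i+\sqrt h\,g_i)\,\boldsymbol b+\boldsymbol w_i.$$

This is model (1.1) with $\boldsymbol\Sigma=\mathbf I+(1+h)\boldsymbol b\boldsymbol b^T$, $\sigma\le1$ and $\alpha=\|\boldsymbol b\|/\{1+(1+h)\|\boldsymbol b\|^2\}$. It lies in the class if $\boldsymbol b$ is $s$-sparse, $3\le\|\boldsymbol b\|^2\le5$ and $h\le1$.

Condition on $\boldsymbol Y$ with $\|\boldsymbol Y\|^2\le2n$, which fails with probability at most $2/n$. After rotating the rows, we observe

$$\boldsymbol f\sim N(\|\boldsymbol Y\|\boldsymbol b,\ \mathbf I+h\boldsymbol b\boldsymbol b^T)$$

and $n-1$ independent draws from $N(\mathbf 0,\mathbf I+h\boldsymbol b\boldsymbol b^T)$. With $h=0$, comparing $\boldsymbol b=2\boldsymbol e_1$ and $\boldsymbol b=(2+c/\sqrt n)\boldsymbol e_1$ gives $\mathcal R\gtrsim1/n$ for every $s$.

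*The case $s\log d\le c_1n$.* We use the standard sparse mixture argument (Baraud, 2002). Take $h=0$, $k:=\min\{s-1,\lfloor\sqrt d\rfloor\}$ and $\theta^2:=c\,k\log(1+d/k^2)/n$. Compare $\boldsymbol b=2\boldsymbol e_1$ with $\boldsymbol b=2\boldsymbol e_1+\theta\mathbf 1_S/\sqrt k$, where $S$ is a uniform $k$-subset of $\{2,\dots,d\}$. Bounding the hypergeometric moment generating function by the binomial one,

$$1+\chi^2\le\mathbb Ee^{2n\theta^2|S\cap S'|/k}\le\exp\Big(\frac{k^2}{d-1}\big\{(1+d/k^2)^{2c}-1\big\}\Big)\le e^{4c}.$$

For small $c$, Le Cam's bound applies. The slopes differ by an amount of order $\theta^2\asymp(s/n)\log(1+\sqrt d/s)$, as required.

*The case $s\ge n$.* Compare $h=0$ with $h:=c\min\{1,d/n^{3/2}\}$. We may assume that $nh^2$ exceeds a large constant, since otherwise the bound $1/n$ suffices.

Under both hypotheses let the $b_j$ be independent, equal to $\pm\kappa$ with probability $p/2$ each and zero otherwise. Here $p:=s/(2d)$ and $\kappa^2:=8/s$. Call $\boldsymbol b$ *good* if $|\|\boldsymbol b\|^2-4|\le h/10$. By Chebyshev's inequality, the probability $\pi_0$ that $\boldsymbol b$ is not good is $O(1/(nh^2))$, so it is as small as we wish. Good vectors are $s$-sparse, and on them the slopes under the two hypotheses differ by $\gtrsim h$.

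Replacing the covariance of $\boldsymbol f$ by $\mathbf I$ costs $O(h)$ in total variation. Then $(\boldsymbol b,\boldsymbol f)$ has the same law under both hypotheses. Let $\boldsymbol b,\boldsymbol b'$ be independent posterior draws given $\boldsymbol f$, and put $Q:=\langle\boldsymbol b,\boldsymbol b'\rangle$. After averaging over $\boldsymbol f$, the products $b_jb_j'$ are i.i.d., bounded by $\kappa^2$, and have second moment at most $p\kappa^4$.

With $m:=\kappa^2\|\boldsymbol Y\|^2\le16n/s\le16$,

$$\mathbb E(b_j\mid\boldsymbol f)=\frac{\kappa pe^{-m/2}\sinh(\sqrt mf_j)}{1-p+pe^{-m/2}\cosh(\sqrt mf_j)}.$$

The denominator is the density of $f_j$ with respect to $N(0,1)$, and it is at least $1/2$. Hence

$$0\le\mathbb EQ=d\,\mathbb E\{\mathbb E(b_1\mid\boldsymbol f)\}^2\le2d\kappa^2p^2\sinh m\lesssim n/d.$$

Let $\bar Q:=Q$ if both draws are good, and $\bar Q:=0$ otherwise. Since $|\bar Q|\le5$, Bernstein's inequality shows that $\bar Q$ has sub-Gaussian norm $\lesssim n/d+s^{-1/2}$. Thus $\sqrt nh\bar Q$ has sub-Gaussian norm $O(c)$.

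For the other $n-1$ rows, put $\bar L:=\mathbb E(L_{\boldsymbol b}\mathbf 1\{\boldsymbol b\text{ good}\}\mid\boldsymbol f)$, where the average is over $\boldsymbol b$. It differs from the full likelihood ratio by $\pi_0$ in $L^1$. By (A.11),

$$\mathbb E_0(\bar L-1)^2\le\mathbb Ee^{nh^2\bar Q^2}-1+2\pi_0\lesssim c^2+\pi_0.$$

For small $c$ the total variation is below $1/2$, and Le Cam's bound gives $\mathcal R\gtrsim\min\{1,d^2/n^3\}$. ∎

## References

Artstein, S., Ball, K., Barthe, F. and Naor, A. (2004). Solution of Shannon's problem on the monotonicity of entropy. *J. Amer. Math. Soc.* 17.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli* 8.

Collier, O., Comminges, L. and Tsybakov, A. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* 45.

Dicker, L. (2014). Variance estimation in high-dimensional linear models. *Biometrika* 101.

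Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Green, A. and Romanov, E. (2024). The high-dimensional asymptotics of principal component regression. arXiv:2405.11676.

Guo, Z., Wang, W., Cai, T. T. and Li, H. (2019). Optimal estimation of genetic relatedness in high-dimensional linear models. *J. Amer. Statist. Assoc.* 114.

Halko, N., Martinsson, P.-G. and Tropp, J. (2011). Finding structure with randomness. *SIAM Review* 53.

Han, F. and Liu, H. (2013). Robust sparse principal component regression under the high dimensional elliptical model. *NIPS* 26.

Helland, I. (1990). Partial least squares regression and statistical models. *Scand. J. Statist.* 17.

Hucker, L. and Wahl, M. (2022). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

Koltchinskii, V., Löffler, M. and Nickl, R. (2020). Efficient estimation of linear functionals of principal components. *Ann. Statist.* 48.

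Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. *NeurIPS* 31.

Rigobon, R. (2003). Identification through heteroskedasticity. *Rev. Econ. Statist.* 85.

Verzelen, N. and Gassiat, E. (2018). Adaptive estimation of high-dimensional signal-to-noise ratios. *Bernoulli* 24.

Vu, V. and Lei, J. (2012). Minimax rates of estimation for sparse PCA in high dimensions. *AISTATS*.

Zhao, P. (2026). De-floored principal component regression: when rank selection alone is insufficient for prediction. arXiv:2607.16638.
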